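# Small confidence sets that are also exact credible sets for the mean of a spherically symmetric distribution

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X$ be $k$-variate normal with mean $\theta$ and identity covariance matrix. For every $k\geqslant3$ and $\alpha\in(0,1)$, we construct a proper prior and a convex confidence set with three properties. Its coverage probability is exactly $1-\alpha$ at every $\theta$, its posterior probability is exactly $1-\alpha$ at every observation, and it is smaller than the usual confidence sphere at every observation. Unlike the usual sphere, it admits no semirelevant betting procedure. The construction extends to known unimodal spherically symmetric densities that have sufficiently light tails and are smooth at the boundary of the usual sphere, with negative slope there, provided that an explicit index $\rho$ is less than $1-2/k$. The normal distribution has $\rho=\frac14$. For multivariate $t$-priors whose tails are sufficiently heavier than those of the errors, this condition is also necessary. The construction requires a diffuse prior, so the saving in volume that we can guarantee is small.

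*Keywords*: Conditional properties; Confidence sets; Credible sets; Probability matching; Relevant subsets; Spherically symmetric distribution; Stein estimator; Superharmonic function; Volume

## 1. Introduction

Suppose that we observe $X=\theta+Z$, where $\theta\in\mathbb R^k$ is unknown and $Z$ has a known density $p(z)=f(\|z\|^2)$. Fix $\alpha\in(0,1)$, choose $c$ so that $\mathbb P(\|Z\|\leqslant c)=1-\alpha$, and write $V$ for the volume of the usual confidence set

$$C^0(X)=\{\theta\in\mathbb R^k:\|X-\theta\|\leqslant c\}.$$

We ask whether there are a proper prior $\pi$, with posterior $\Pi(\cdot\mid x)$, and a *convex* confidence set $C(X)$ such that

$$\mathbb P_\theta\{C(X)\ni\theta\}=1-\alpha\qquad\text{for all }\theta, \tag{1.1}$$

$$\Pi\{C(x)\mid x\}=1-\alpha\qquad\text{for all }x, \tag{1.2}$$

$$\mathrm{Vol}\{C(x)\}<V\qquad\text{for all }x. \tag{1.3}$$

In the normal case, Joshi (1969) showed that properties (1.1) and (1.3) are incompatible when $k\leqslant2$. We show that all three can be achieved whenever $k\geqslant3$, and we give a corresponding result for other spherically symmetric distributions.

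The question arises from Samworth (2005), who judged confidence sets by their shape, coverage probability, volume and conditional behaviour, and identified meeting these four demands together as the central difficulty. Much is known about the first three. Following Stein (1962), Brown (1966) and Joshi (1967) proved that $C^0(X)$ is inadmissible for a normal mean when $k\geqslant3$. Hwang and Casella (1982) and Hwang and Chen (1986) raised its coverage probability by moving its centre. Reductions in volume were studied by Faith (1976), Berger (1980), Casella and Hwang (1983), Shinozaki (1989), Tseng and Brown (1997) and Efron (2006), among others. Casella and Hwang (2012) have surveyed this work.

Less is known about the fourth demand. In the formulation of Buehler (1959) and Robinson (1979a), a confidence statement is conditionally defective if an opponent who sees the data can bet against it at the stated odds, with an expected gain that is never negative and is sometimes positive. Casella and Hwang (1986) began the study of recentred sets from this point of view. For his analytic set, Samworth (2005) excluded negatively biased relevant spheres whose centres lie in a bounded region. The way to exclude *all* such bets is to establish property (1.2) for a prior with positive density (Wallace, 1959; Pierce, 1973). But the coverage probability then has prior mean $1-\alpha$, so it must fall below the nominal level somewhere unless it is essentially constant. Casella and Hwang (2012), section 3.2, noted this obstacle for the credible spheres of a normal prior.

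Exact agreement of the two probabilities is familiar for equivariant sets and right invariant priors (Severini *et al.*, 2002). Here that theory gives $C^0(X)$ and the improper flat prior. Approximate agreement is the subject of the literature on matching priors (Welch and Peers, 1963; Stein, 1985). Closest to our starting point are Severini (1993) and Sweeting (1999). For a scalar parameter, they fixed the prior and displaced the interval until the two probabilities agreed to high asymptotic order. Müller and Norets (2016a) enlarged confidence sets to protect them against bets, and Müller and Norets (2016b) used a fixed point argument, for finite parameter spaces, to find priors whose credible sets have the nominal coverage. We know of no earlier set with properties (1.1)–(1.3).

Our construction has two stages. We first find a sphere for which equation (1.2) holds exactly and equation (1.1) holds approximately. In the normal case its centre lies about *half-way* between $x$ and the posterior mean, and it is smaller than $C^0(x)$ when the *fourth root* of the prior density is strictly superharmonic. Such a density can be integrable as soon as $k\geqslant3$. By comparison, Stein's (1981) condition for a minimax posterior mean involves the square root of the marginal density, and spherically symmetric proper Bayes minimax estimators exist only for $k\geqslant5$ (Strawderman, 1971, 1972). We then remove the remaining error by letting the radius depend on $\|\theta\|$ as well as on $\|x\|$. After a change of variable, this becomes a linear problem with an explicit solution.

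Section 2 describes the set and states the main theorem. Section 3 gives its conditional properties and a converse, and Section 4 discusses the scope of the results. All proofs are in Appendix A.

## 2. Constructing the confidence set

Let $k\geqslant3$, and fix a number $b>k$, which will be the tail exponent of the prior. We use two conditions.

*Condition 1.* The function $f$ is non-increasing and is infinitely differentiable in a neighbourhood of $c^2$. Also, $f'(c^2)<0$ and $f(r^2)=O(r^{-b-4})$ as $r\to\infty$.

*Condition 2.* The prior density is $\pi(\theta)=L^{-k}\pi_0(\theta/L)$, where $L>0$ and $\pi_0$ is an infinitely differentiable, spherically symmetric probability density. The function $(1+\|\theta\|)^b\pi_0(\theta)$ is bounded away from zero and infinity, and each partial derivative of $\pi_0$ of order $j$ is $O\{(1+\|\theta\|)^{-b-j}\}$.

The main example is the multivariate $t$-prior, which was also used by Faith (1976):

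$$\pi(\theta)\propto(L^2+\|\theta\|^2)^{-b/2}. \tag{2.1}$$

The error distribution enters through the positive constants

$$\kappa=f(c^2)V,\qquad \gamma=-\frac{f'(c^2)}{f(c^2)},\qquad \mu=\frac1k\,\mathrm{cov}\bigl(\|Z\|^2,\mathbb 1_{\{\|Z\|>c\}}\bigr),\qquad D=\frac{\mu}{2\kappa},\qquad \rho=\gamma D .$$

Here $-\gamma$ is the relative increasing rate of $f$ at $c^2$, which also governs the results of Hwang and Chen (1986) and Samworth (2005). Writing $\Delta$ for the Laplacian, define

$$T(x)=x+D\,\nabla\log\pi(x),\qquad v(x)=c\left\{1+\frac{\Delta(\pi^\rho)(x)}{k\gamma\,\pi^\rho(x)}\right\},\qquad \ell(x)=(L^2+\|x\|^2)^{1/2}.$$

For prior (2.1), the centre is the Stein-type estimator $T(x)=\{1-Db/(L^2+\|x\|^2)\}x$. In the following two results, the constants do not depend on $x$, $\theta$ or $L$.

**Proposition 1.** Assume conditions 1 and 2, and let $L$ be sufficiently large. For each $x$ there is a unique $r(x)$ such that $\{\theta:\|T(x)-\theta\|\leqslant r(x)\}$ has posterior probability $1-\alpha$. Moreover,

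$$r(x)=v(x)+O\{\ell(x)^{-4}\},\qquad \mathbb P_\theta\{\|T(X)-\theta\|\leqslant r(X)\}=1-\alpha+O\{\ell(\theta)^{-4}\}.$$

Our main result removes the error in the coverage probability without disturbing the posterior probability.

**Theorem 1.** Assume conditions 1 and 2, and suppose that, for some $\delta>0$,

$$\Delta(\pi_0^\rho)(\theta)\leqslant-\frac{\delta\,\pi_0^\rho(\theta)}{1+\|\theta\|^2}\qquad\text{for all }\theta. \tag{2.2}$$

There are constants $K$ and $L_0$ such that, for every $L\geqslant L_0$, there is a set

$$C(x)=\{\theta\in\mathbb R^k:\|T(x)-\theta\|\leqslant R(\|x\|,\|\theta\|)\} \tag{2.3}$$

with the following properties.

(a) $\mathbb P_\theta\{C(X)\ni\theta\}=1-\alpha$ for every $\theta$.

(b) $\Pi\{C(x)\mid x\}=1-\alpha$ for every $x$.

(c) For every $x$, the set $C(x)$ is compact and strictly convex, with a smooth boundary.

(d) For every $x$, the set $C(x)$ lies between the balls with centre $T(x)$ and radii $v(x)\pm K\ell(x)^{-3}$, and $v(x)+K\ell(x)^{-3}<c$.

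Part (d) shows that $C(x)$ is nearly spherical, and that both its volume and its diameter are smaller than those of $C^0(x)$. The function $R$ is obtained by quadratures and three scalar inversions, without iteration.

For prior (2.1),

$$\frac{\Delta(\pi^\rho)(x)}{\pi^\rho(x)}=-\frac{\rho b\,\{kL^2+(k-2-\rho b)\|x\|^2\}}{(L^2+\|x\|^2)^2}, \tag{2.4}$$

so inequality (2.2) holds if $\rho b<k-2$. If condition 1 holds for one value of $b$, then it holds for all smaller values. This gives the following corollary.

**Corollary 1.** Suppose that condition 1 holds for some $b>k$, and that $\rho<1-2/k$. Then there are a proper multivariate $t$-prior and a convex confidence set satisfying properties (1.1)–(1.3).

Table 1 evaluates $\rho$ for the three families that were studied by Samworth (2005); see Section A.5.

**Table 1.** The index $\rho$ for three spherically symmetric distributions

| *Distribution* | $f(\lVert z\rVert^2)$, *up to a constant* | $\rho$ | *Condition for* $\rho<1-2/k$ |
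|---|---|---|---|
| Normal | $\exp(-\lVert z\rVert^2/2)$ | $1/4$ | $k\geqslant3$ |
| Multivariate $t$, $N>4$ | $(1+\lVert z\rVert^2/N)^{-(N+k)/2}$ | $\dfrac{N+k}{4(N-2)}$ | $N(3k-8)>k^2+8k-16$ |
| Double exponential | $\exp(-d\lVert z\rVert)$ | $\dfrac{k+1+dc}{4dc}$ | $dc\,(3k-8)>k(k+1)$ |

In the normal case, theorem 1 therefore applies at every level $\alpha$, with any $b\in(k,4k-8)$. For the $t$-distribution with $N=10$, corollary 1 applies at every level when $4\leqslant k\leqslant18$. For the double-exponential distribution it applies whenever $k\geqslant4$ and $\alpha\leqslant\frac14$.

## 3. Properties of the confidence set

A *betting procedure* is a bounded measurable function $h$ on $\mathbb R^k$. On observing $x$, the opponent stakes $|h(x)|$ at the odds implied by the level $1-\alpha$. The bet is on coverage if $h(x)>0$, and against it if $h(x)<0$. The expected gain is

$$G_h(\theta)=\mathbb E_\theta\bigl[h(X)\{\mathbb 1_{\{\theta\in C(X)\}}-(1-\alpha)\}\bigr].$$

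Following Robinson (1979a), we call $h$ *semirelevant* if $G_h(\theta)\geqslant0$ for all $\theta$, with strict inequality for some $\theta$. It is *negatively biased* if also $h\leqslant0$. Every relevant or semirelevant subset $A$ gives a semirelevant procedure $h=\pm\mathbb 1_A$. Taking $h=1$ shows that a $(1-\alpha)$-level confidence set can escape all semirelevant procedures only if its coverage probability is exact.

Exact coverage is not enough. The next observation, which we include for comparison, is in the spirit of Robinson (1979b) and Casella and Hwang (1986).

**Proposition 2.** For $k\geqslant3$, the set $C^0(X)$ admits a semirelevant procedure with $h\geqslant0$, and another with $h\leqslant0$.

The set in theorem 1 has neither defect.

**Theorem 2.** Assume the conditions of theorem 1, and let $L\geqslant L_0$.

(a) The set (2.3) admits no semirelevant betting procedure.

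(b) For the set (2.3), the constant $1-\alpha$ is an admissible estimator of $\mathbb 1_{\{\theta\in C(X)\}}$ under squared error loss.

(c) The sphere $\{\theta:\|T(X)-\theta\|\leqslant v(X)+K\ell(X)^{-3}\}$ always has radius less than $c$. Its coverage and posterior probabilities are always at least $1-\alpha$, and it admits no negatively biased semirelevant procedure.

Part (b) contrasts with the position for $C^0(X)$ in the normal case, where the report $1-\alpha$ can be improved when $k\geqslant5$ (Robinson, 1979b; Robert and Casella, 1994). Part (c) gives an explicit sphere for a user who is concerned only that the stated confidence should not be too high.

The restriction $\rho b<k-2$ is not an artefact of the construction. Apart from the end point, it cannot be relaxed by any choice of shape or of prior scale.

**Theorem 3.** Assume condition 1, and let $\pi$ be prior (2.1), with any $L>0$. If $\rho b>k-2$, then no confidence set, randomized or not, satisfies equations (1.1) and (1.2) and has volume at most $V$ for every $x$.

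In particular, if $\rho\geqslant1-2/k$, then corollary 1 fails for every proper multivariate $t$-prior whose exponent $b$ satisfies the tail requirement in condition 1.

## 4. Comments and generalizations

Theorem 1 shows that the four demands of Section 1 are compatible, with the conditional demand taken in its strongest form. It does not show that they are compatible with a large reduction in volume. Part (d) gives

$$\frac{\mathrm{Vol}\{C(x)\}}{V}=1+\frac{\Delta(\pi^\rho)(x)}{\gamma\,\pi^\rho(x)}+O\{\ell(x)^{-3}\},$$

and we have not computed $L_0$. Nor do our results settle the conditional properties of the particular spheres that were proposed by Samworth (2005).

For prior (2.1), put $a=Db$. As $\|x\|\to\infty$, the centre behaves like $(1-a/\|x\|^2)x$, and equation (2.4) shows that the volume ratio is

$$1-\frac{a(k-2-\gamma a)}{\|x\|^2}+O(\|x\|^{-3}).$$

The condition $\rho b<k-2$ becomes $a<(k-2)/\gamma$. This is the range in which recentring improves the coverage probability for large $\|\theta\|$ (Hwang and Chen, 1986). In the normal case the best value is the James–Stein constant $a=k-2$, and the corresponding prior, with $b=2(k-2)$, is proper when $k\geqslant5$.

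The requirements on the shape of the set and the spread of the prior are important. An atom of the prior can be included or excluded at no cost in volume, so without them the two probability statements could be carried by different parts of the set. In theorem 1, both refer to one nearly spherical region. We do not know whether that region can be made exactly spherical.

All the properties in expressions (1.1)–(1.3), and convexity, are preserved by affine maps. The prior may therefore be centred at any point, and the results apply to elliptically symmetric errors with a known scatter matrix. The case of an unknown scale factor is not covered.

## Appendix A

After dividing $X$ by $c$, we may assume that $c=1$. Put $\lambda=f(1)$ and $g=D\nabla\log\pi$, and let $m(x)=\int\pi(x-z)p(z)\,\mathrm dz$ be the marginal density of $X$. We write spherically symmetric functions as functions of the norm when this is convenient. The letter $K$ denotes constants that may change from line to line.

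A family of smooth functions indexed by $L$ is called *negligible* if the functions, and each of their partial derivatives, tend to zero uniformly as $L\to\infty$. By condition 2, the array $\nabla^j\pi/\pi$ of $j$th derivatives is $O(\ell^{-j})$, and $\nabla^jg=O(\ell^{-j-1})$. In particular, $g$ is negligible. Also, $\ell(x-z)/\ell(x)\in[\frac12,\frac32]$ for $\|z\|\leqslant\ell(x)/2$.

### A.1. Proof of proposition 1

Condition 1 gives $\mathbb E\|Z\|^4<\infty$. Since $\pi$ integrates to 1 and $\pi(x)\geqslant K^{-1}\ell(x)^{-b}$ for $L\geqslant1$, it also gives

$$\int_{\|z\|>\ell(x)/2}\pi(x-z)p(z)\,\mathrm dz\leqslant K\ell(x)^{-b-4}\leqslant K\ell(x)^{-4}\pi(x). \tag{A.1}$$

On $\|z\|\leqslant\ell(x)/2$, expand $\pi(x-z)$ to third order. The odd terms integrate to zero, and the remainder is at most $K\|z\|^4\ell^{-4}\pi(x)$. Using Markov's inequality to remove the truncation from the moments, we obtain

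$$\frac{m}{\pi}=1+\frac{\mathbb E(Z_1^2)}2\,\frac{\Delta\pi}{\pi}+O(\ell^{-4}). \tag{A.2}$$

*The posterior probability.* With $\theta=x-z$, the ball with centre $T(x)$ and radius $1+\varepsilon$ is $\{z:\|z+g(x)\|\leqslant1+\varepsilon\}$. Suppose that $\varepsilon=O(\ell^{-2})$, and put $a_j=\nabla^j\pi(x)/\pi(x)$. The posterior probability of the ball, multiplied by $m(x)/\pi(x)$, is within $O(\ell^{-4})$ of

$$\int_{\|z+g\|\leqslant1+\varepsilon}\{1-a_1^{\mathrm T}z+\tfrac12a_2(z,z)-\tfrac16a_3(z,z,z)\}\,p(z)\,\mathrm dz .$$

This is a smooth function of $(g,a_1,\varepsilon,a_2,a_3)$ near zero, because $p$ is smooth near the unit sphere. Give these variables the weights $1,1,2,2,3$, so that a variable of weight $j$ is $O(\ell^{-j})$. The substitution $z\mapsto-z$ shows that the function is unchanged when all the variables of odd weight change sign. Its Taylor expansion therefore contains only terms of even total weight, and the terms of weight greater than 2 contribute $O(\ell^{-4})$.

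By the divergence theorem, the integrals of $p(z)$, $zp(z)$ and $zz^{\mathrm T}p(z)$ over the ball begin with

$$1-\alpha+k\kappa\varepsilon-\gamma\kappa\|g\|^2,\qquad-\kappa g,\qquad \mathbb E(Z_1^2\mathbb 1_{\{\|Z\|\leqslant1\}})I \tag{A.3}$$

respectively. Now $(1-\alpha)\mathbb E(Z_1^2)-\mathbb E(Z_1^2\mathbb 1_{\{\|Z\|\leqslant1\}})=\mu=2\kappa D$. Using equation (A.2), we find that the posterior probability exceeds $1-\alpha$ by $\pi/m$ times

$$\kappa\left(k\varepsilon-\gamma\|g\|^2+g^{\mathrm T}\nabla\log\pi-D\,\frac{\Delta\pi}{\pi}\right)+O(\ell^{-4})=k\kappa(\varepsilon-\varepsilon_0)+O(\ell^{-4}),$$

where

$$k\varepsilon_0=\operatorname{div}g+\gamma\|g\|^2=\frac{\Delta(\pi^\rho)}{\gamma\,\pi^\rho}. \tag{A.4}$$

The posterior probability is continuous and non-decreasing in the radius, and is strictly increasing near radius 1. Hence $r(x)$ exists, is unique and equals $1+\varepsilon_0(x)+O(\ell^{-4})$. This is the first assertion, since $v=1+\varepsilon_0$.

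*The coverage probability.* Coverage occurs when $\|Z+g(\theta+Z)\|\leqslant r(\theta+Z)$, which requires $\|Z\|\leqslant2$ if $L$ is large. Evaluate $g$, $g_1=\nabla g$, $g_2=\nabla^2g$, $\varepsilon_0$ and $\nabla\varepsilon_0$ at $\theta$. The coverage probability is within $O\{\ell(\theta)^{-4}\}$ of the probability that

$$\|Z\|\leqslant2\quad\text{and}\quad\|Z+g+g_1Z+\tfrac12g_2(Z,Z)\|\leqslant1+\varepsilon_0+Z^{\mathrm T}\nabla\varepsilon_0 .$$

In polar co-ordinates, the implicit function theorem shows that this probability is a smooth function of $(g,g_1,g_2,\varepsilon_0,\nabla\varepsilon_0)$ near zero. With weights $1,2,3,2,3$, the same sign change argument applies.

To first order, $g_1$ moves the boundary in the direction of a unit vector $\omega$ by $-\omega^{\mathrm T}g_1\omega$, and so changes the probability by $-\kappa\operatorname{tr}(g_1)$. Together with expression (A.3), this shows that the coverage probability is

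$$1-\alpha+\kappa(k\varepsilon_0-\operatorname{div}g-\gamma\|g\|^2)+O(\ell^{-4}).$$

The middle term vanishes by equation (A.4).

### A.2. Proof of theorem 1

We take $L$ to be sufficiently large throughout, and write $s=\|x\|$ and $t=\|\theta\|$.

First note that $r-1$ is negligible. Indeed, derivatives of $m$ of order $j$ are at most $KL^{-j}m$ in absolute value, so $m/\pi-1$ is negligible by equation (A.2). For $u$ in a fixed neighbourhood of 1, the function

$$(x,u)\mapsto\frac1{\pi(x)}\int_{\|z+g(x)\|\leqslant u}\pi(x-z)p(z)\,\mathrm dz-\mathbb P(\|Z\|\leqslant u)$$

is also negligible. To see this, use polar co-ordinates near the boundary, where $p$ is smooth, and differentiate under the integral sign. Since $\mathbb P(\|Z\|\leqslant u)$ has derivative $k\kappa>0$ at $u=1$, the claim follows from the implicit function theorem.

*Step 1: correction near the origin.* Put $P(\theta,u)=\mathbb P_\theta\{\|T(X)-\theta\|\leqslant r(X)+u\}$. The boundary of this event has polar equation $\|Z\|=1+u$ up to a negligible term. Thus $P(\theta,u)-\mathbb P(\|Z\|\leqslant1+u)$ is negligible for $u$ near 0. The equation $P\{\theta,w_0(\theta)\}=1-\alpha$ therefore defines a negligible, spherically symmetric function $w_0$, which is $O(\ell^{-4})$ by proposition 1.

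Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,\frac14]$ and equal to 0 on $[\frac12,\infty)$. Define

$$R_1(s,t)=r(s)+\zeta(t)w_0(t).$$

For the set (2.3) with $R_1$ in place of $R$, write the coverage probability as $1-\alpha+e_1(t)$ and the posterior probability as $1-\alpha+e_2(s)$. By the same polar representation, both errors are negligible. The function $e_1$ is $O(\ell^{-4})$ and vanishes for $t\leqslant\frac14$.

The new set differs from the ball in proposition 1 only at points with $\|\theta\|\leqslant\frac12$ that are within $O(L^{-4})$ of the boundary of that ball. Hence $e_2$ vanishes unless $\frac14<s<2$, and it too is $O(\ell^{-4})$.

*Step 2: a linear problem.* Let $\bar\pi(t)$ and $\bar m(s)$ be the prior density of $\|\theta\|$ and the marginal density of $\|X\|$. Put $M_1=\bar\pi e_1$ and $M_2=\bar me_2$. Computing the joint probability of coverage in two ways gives

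$$\int_0^\infty M_1(t)\,\mathrm dt=\int_0^\infty M_2(s)\,\mathrm ds. \tag{A.5}$$

We construct a function $H$ such that, for all $s,t>0$,

$$\int_0^\infty H(s,t)\,\mathrm ds=-M_1(t),\qquad\int_0^\infty H(s,t)\,\mathrm dt=-M_2(s). \tag{A.6}$$

Let $\chi$ be a smooth probability density supported on $[-0.05,0.05]$, and set

$$H_1(s,t)=-M_1(t)\,\chi\{s-(1+t^2)^{1/2}\},\qquad M(s)=M_2(s)+\int_0^\infty H_1(s,t)\,\mathrm dt .$$

Then $M$ vanishes on $[0,\frac14]$ and has integral zero, by equation (A.5). Define

$$\Xi(s)=-\int_0^sM=\int_s^\infty M,\qquad H_2(s,t)=\frac{\partial}{\partial s}\Bigl[\Xi(s)\,\chi\{t-(1+s^2)^{1/2}\}\Bigr].$$

The integral of $H_2$ over $s$ is zero, and its integral over $t$ is $\Xi'(s)=-M(s)$. Therefore $H=H_1+H_2$ satisfies equations (A.6). Its support is a closed subset of the open set

$$\Omega=\{(s,t):|s-t|<0.9,\ s+t>1.1\}.$$

On $\Omega$ we have $s,t>0.1$. The functions $\bar\pi(s)/\bar\pi(t)$, $\bar\pi(t)/\bar\pi(s)$ and $\bar\pi'(s)/\bar\pi(s)$ are bounded there, as is each of their derivatives, uniformly in $L$. It follows that $M/\bar\pi$ is negligible and $O(\ell^{-4})$.

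By condition 2, $\bar\pi(s)$ lies between constant multiples of $L^{b-k}s^{k-1}\ell(s)^{-b}$. Using the first formula for $\Xi$ when $s\leqslant L$, and the second when $s>L$, we obtain

$$|\Xi(s)|\leqslant K\bar\pi(s)\,\ell(s)^{-3}.$$

Since $(\Xi/\bar\pi)'=-M/\bar\pi-(\bar\pi'/\bar\pi)(\Xi/\bar\pi)$, induction on the order of the derivative shows that $\Xi/\bar\pi$ is negligible. We conclude that $H(s,t)/\bar\pi(t)$ is negligible and $O\{\ell(s)^{-3}\}$.

*Step 3: conversion to a radius.* We decompose the set into spherical caps, a device that was also used by Efron (2006). The vector $T(x)$ is a positive multiple of $x$; let $\tau=\tau(s)$ be its norm. Let $\beta$ be the angle between $x$ and $\theta$, and let $S$ be the surface area of the unit sphere in $\mathbb R^{k-1}$. Define

$$Q(s,t,u)=\bar\pi(t)\,S s^{k-1}\int_{\{\beta:\ \tau^2+t^2-2\tau t\cos\beta\leqslant u^2\}} f(s^2+t^2-2st\cos\beta)\sin^{k-2}\beta\,\mathrm d\beta ,$$

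where $\beta$ ranges over angles between 0 and a straight angle. For any radius function $R$ and all $s,t>0$, the set (2.3) has coverage and posterior probabilities

$$\frac1{\bar\pi(t)}\int_0^\infty Q\{s,t,R(s,t)\}\,\mathrm ds\qquad\text{and}\qquad\frac1{\bar m(s)}\int_0^\infty Q\{s,t,R(s,t)\}\,\mathrm dt \tag{A.7}$$

respectively.

For $(s,t)\in\Omega$ and $u$ in a small fixed neighbourhood of 1, the triangle with sides $\tau$, $t$ and $u$ is non-degenerate. Differentiation gives $\partial Q/\partial u=\bar\pi(t)\,q(s,t,u)$, where

$$q=S\,\frac{u\,s^{k-1}}{\tau\,t^{k-2}}\,\sigma^{k-3}\,f\Bigl[(s-t)^2+\frac s\tau\{u^2-(\tau-t)^2\}\Bigr],\qquad \sigma^2=\frac{\{u^2-(\tau-t)^2\}\{(\tau+t)^2-u^2\}}{4\tau^2}.$$

On $\Omega$, the function $\tau-s$ is negligible. The quantities $s/t$, $s/\tau$ and $\sigma$ are bounded away from zero and infinity, and the argument of $f$ is close to 1. Hence $q$ is bounded away from zero, and $q$ and each of its derivatives are bounded, uniformly in $L$.

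We may therefore define $\eta(s,t)$ on $\Omega$ by

$$\int_0^{\eta(s,t)}q\{s,t,R_1(s,t)+u\}\,\mathrm du=\frac{H(s,t)}{\bar\pi(t)},$$

and put $\eta=0$ elsewhere. The function $\eta$ vanishes wherever $H$ does. By step 2 and the implicit function theorem, it is negligible and $O\{\ell(s)^{-3}\}$. Set $R=R_1+\eta$. Then, for all $s,t>0$,

$$Q\{s,t,R(s,t)\}=Q\{s,t,R_1(s,t)\}+H(s,t).$$

*Step 4: conclusions.* Equations (A.6) and (A.7) give parts (a) and (b) for $\theta\neq0$ and $x\neq0$. They also hold at the origin, because $e_1(0)=e_2(0)=0$ and $\eta$ vanishes when $\min(s,t)\leqslant0.1$.

For the same reason, $R(\|x\|,\|\theta\|)-1$ is smooth and negligible as a function of $(x,\theta)$. Consequently,

$$\Phi(x,\theta)=\|T(x)-\theta\|^2-R^2(\|x\|,\|\theta\|)$$

has Hessian matrix at least $I$ in $\theta$. It is negative at $\theta=T(x)$, and $C(x)=\{\theta:\Phi(x,\theta)\leqslant0\}$. This proves part (c).

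Finally, all points of $C(x)$ satisfy $\|\theta-x\|\leqslant2$, and throughout that range $R=v(x)+O\{\ell(x)^{-3}\}$. Inequality (2.2) gives $v(x)\leqslant1-\delta/\{k\gamma\,\ell(x)^2\}$. Since $\ell\geqslant L$, part (d) follows.

### A.3. Proofs of proposition 2 and theorem 2

The function $h_0(x)=(1+\|x\|^2)^{-(k-2)/2}$ takes values in $(0,1]$ and has a strictly negative Laplacian. Its mean $\bar h_0(u)$ over the sphere with centre $\theta$ and radius $u$ is therefore strictly decreasing in $u$. For the usual set,

$$G_{h_0}(\theta)=\mathrm{cov}\{\bar h_0(\|Z\|),\mathbb 1_{\{\|Z\|\leqslant1\}}\}>0 .$$

Constant bets have zero gain, so $h_0-1$ has the same gain as $h_0$. This proves proposition 2.

For the set (2.3), the gradient of $\Phi$ with respect to $x$ does not vanish where $\Phi=0$. Thus $\{x:\Phi(x,\theta)=0\}$ is a null set for each $\theta$. By dominated convergence and continuity of translation in $L^1$, the map

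$$\theta\mapsto\mathbb 1_{\{\Phi(\cdot,\theta)\leqslant0\}}\,p(\cdot-\theta)$$

is continuous into $L^1$. Hence $G_h$ is continuous for every bounded $h$. Theorem 1(b) and Fubini's theorem give $\int G_h\pi=0$. Since $\pi$ is positive, $G_h\geqslant0$ forces $G_h\equiv0$, which proves part (a).

By theorem 1(b), any report $\hat\gamma(X)$ has Bayes risk exceeding that of $1-\alpha$ by $\int\{\hat\gamma-(1-\alpha)\}^2m$. A report that is as good as $1-\alpha$ for every $\theta$ must therefore equal it almost everywhere. This proves part (b).

The sphere in part (c) contains $C(X)$, so its coverage and posterior probabilities are at least $1-\alpha$. If $h\leqslant0$, its gain against the sphere is at most its gain against $C(X)$. Part (c) now follows from part (a) and theorem 1(d).

### A.4. Proof of theorem 3

Suppose that such a set exists, and let $\phi(x,\theta)$ be the probability that it includes $\theta$ when $x$ is observed. Constants may now depend on $L$. Put

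$$\psi_x(z)=\phi(x,x-z)-\mathbb 1_{\{\|z\|\leqslant1\}},$$

$$e(x)=-\int\psi_xp\,\mathrm dz,\qquad\xi(x)=\int z\,\psi_xp\,\mathrm dz,\qquad n(x)=\int\|z\|^2|\psi_x|\,p\,\mathrm dz .$$

The volume restriction says that $\int\psi_x\leqslant0$. Since $\psi_x(p-\lambda)\leqslant0$, we have

$$1\geqslant e(x)\geqslant\int|\psi_x|\,|p-\lambda|\,\mathrm dz.$$

Also, $p\neq\lambda$ almost everywhere and $\mathbb E\|Z\|^2<\infty$. It follows that $n(x)\to0$ whenever $e(x)\to0$.

*The volume restriction.* For $y\in\mathbb R^k$,

$$y^{\mathrm T}\xi(x)-e(x)\leqslant\int\psi_x(z)\{p(z)(1+y^{\mathrm T}z)-\lambda\}\,\mathrm dz .$$

The integrand can be positive only where the term in braces and $p-\lambda$ have opposite signs. For small $y$, condition 1 confines such points to within $O(\|y\|)$ of the unit sphere. At $z=(1+u)\omega$, with $\|\omega\|=1$ and $u=O(\|y\|)$, the term in braces is $\lambda(y^{\mathrm T}\omega-2\gamma u)+O(\|y\|^2)$. Integration over $u$ and $\omega$ gives, uniformly in $x$,

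$$y^{\mathrm T}\xi(x)\leqslant e(x)+\frac{\kappa\|y\|^2}{4\gamma}+o(\|y\|^2)\qquad\text{as }y\to0. \tag{A.8}$$

Taking $y$ parallel to $\xi(x)$, with norm a small multiple of $e(x)^{1/2}$, shows that $\|\xi\|\leqslant Ke^{1/2}$.

*The posterior restriction.* By equations (1.2) and (A.2),

$$\int\psi_x(z)\,p(z)\,\pi(x-z)\,\mathrm dz=\tfrac12\mu\,\Delta\pi(x)+O(\ell^{-4}\pi).$$

Expand the left-hand side to first order, using inequality (A.1) for large $z$. This yields

$$e=-\xi^{\mathrm T}\nabla\log\pi-\frac{\mu\,\Delta\pi}{2\pi}+O(n\ell^{-2}+\ell^{-4}).$$

Thus $e\leqslant Ke^{1/2}\ell^{-1}+K\ell^{-2}$. Consequently $e=O(\ell^{-2})$, $\xi=O(\ell^{-1})$ and $n\to0$ as $\|x\|\to\infty$. For prior (2.1), we deduce that

$$\|x\|^2e(x)=b\,x^{\mathrm T}\xi(x)-\tfrac12\mu b(b+2-k)+o(1). \tag{A.9}$$

*The coverage restriction.* Let $\varphi$ be smooth with compact support in $\mathbb R^k\setminus\{0\}$. Equation (1.1) implies that, for $A>0$,

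$$\iint\varphi\{(x-z)/A\}\,\psi_x(z)\,p(z)\,\mathrm dz\,\mathrm dx=0 .$$

Expand $\varphi$ to first order in $z/A$. For fixed $B$, the part of the remainder with $\|z\|\leqslant B$ is $o(A^{k-2})$ as $A\to\infty$, because $n\to0$. The other part is at most $KA^{k-2}\,\mathbb E(\|Z\|^2\mathbb 1_{\{\|Z\|>B\}})$. Letting $B\to\infty$, we obtain

$$\int\{\varphi(y)\,A^2e(Ay)+\nabla\varphi(y)^{\mathrm T}A\,\xi(Ay)\}\,\mathrm dy\to0\qquad\text{as }A\to\infty. \tag{A.10}$$

*Passage to the limit.* Along a subsequence, $A^2e(Ay)$ and $A\xi(Ay)$ have weak-star limits $\bar e(y)$ and $\bar\xi(y)$ on compact subsets of $\mathbb R^k\setminus\{0\}$, with $\|\bar\xi(y)\|\leqslant K/\|y\|$. Expression (A.10) says that $\bar e=\operatorname{div}\bar\xi$ in the sense of distributions.

Let $J(u)$ be the mean of $y^{\mathrm T}\bar\xi(y)$ over the sphere $\|y\|=u$. Then $J$ is bounded, and the mean of $\bar e$ over this sphere is $u^{-2}\{uJ'+(k-2)J\}$. Comparison with equation (A.9) gives

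$$uJ'(u)=(b+2-k)\{J(u)-\tfrac12\mu b\}.$$

Since $b>k$, the only bounded solution on $(0,\infty)$ is $J\equiv\frac12\mu b$.

Finally, apply inequality (A.8) at the point $x=Ay$ with the vector $\nu y/(A\|y\|^2)$, where $\nu>0$. Passing to the limit and averaging over spheres, we find that

$$\nu J\leqslant(k-2)J+\frac{\kappa\nu^2}{4\gamma}.$$

The choice $\nu=2\gamma J/\kappa$ gives $\gamma J/\kappa\leqslant k-2$. But $\gamma J/\kappa=\rho b$, which is a contradiction.

### A.5. The entries in Table 1

We return to general $c$, and put $F(u)=\frac12\int_u^\infty f$. Since $z_1p(z)=-\partial F(\|z\|^2)/\partial z_1$, integration by parts gives

$$\mu=F(c^2)V+\mathrm{cov}\left\{\frac{F(\|Z\|^2)}{f(\|Z\|^2)},\ \mathbb 1_{\{\|Z\|>c\}}\right\}$$

when $f$ is positive.

For the normal distribution, $F=f$, so $\mu=\kappa$. Also $\gamma=\frac12$.

For the $t$-distribution, $F(u)/f(u)=(N+u)/(N+k-2)$. Hence $(N+k-2)\mu=(N+c^2)\kappa+k\mu$, so $\mu=\kappa(N+c^2)/(N-2)$. Also $\gamma=(N+k)/\{2(N+c^2)\}$.

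For the double-exponential distribution, $F(u)/f(u)=(1+du^{1/2})/d^2$. The variable $d\|Z\|$ has a gamma distribution with shape $k$, and its covariance with $\mathbb 1_{\{\|Z\|>c\}}$ is $k\kappa$. Hence $\mu=\kappa(k+1+dc)/d^2$. Also $\gamma=d/(2c)$.

In the last case, when $k=4$ the required inequality is $dc>5$, which holds for $\alpha<0.265$. When $k\geqslant5$, we have $k(k+1)/(3k-8)\leqslant6k/7<k-\frac13$, and $k-\frac13$ is less than the median of the gamma distribution (Chen and Rubin, 1986).
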